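# Exact Feasibility Analysis of Pairs of Second-Order Cone Constraints for Safe Stabilization under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the two second-order cone constraints (SOCCs) that encode stability and safety of an uncertain control-affine system at a given state. We give necessary and sufficient conditions for their joint feasibility, strict or not, with no assumptions on the coefficients. The conditions involve only linear algebra and the minimization of convex functions of one variable. For positive definite error covariances, we compute the largest tolerable uncertainty. We also construct a controller, evaluated by scalar searches, that satisfies both SOCCs and is smooth in their coefficients wherever they are jointly strictly feasible.

## 1 Introduction

A controller built on an imperfect model must keep a margin against model errors. The margins needed for stability and for safety compete, and beyond some level of uncertainty no input provides both. A conservative feasibility test cannot locate this level: when it fails, one does not know whether the model or the test is at fault. This motivates the search for exact conditions.

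*Literature Review:* Control Lyapunov functions (CLFs) and control barrier functions (CBFs) impose affine inequalities on the input [Ames et al., 2017]. Under worst-case [Long et al., 2022] or Gaussian Process (GP) [Castañeda et al., 2021] error models, these become SOCCs. Feasibility of one SOCC is characterized in [Castañeda et al., 2021, Theorem 2].

The work closest to ours is [Mestres and Cortés, 2023], cited below as [MC], which gives two sufficient conditions for a pair of SOCCs. The first, [MC, Proposition 4.2], needs the margins of a safe stabilizing controller for the true system and a bound on its norm. The second, [MC, Proposition 4.5], needs a root of a nonlinear equation that meets sign, invertibility and linear independence requirements. Neither is necessary. Mestres et al. [2023] give separate necessary and sufficient conditions for distributionally robust constraints.

Regarding control design, [MC, Proposition 5.6] extends the universal formula of Sontag [1989] to one SOCC under rank and range assumptions, and [MC] leaves the case of several SOCCs open. Later formulas for affine constraints use minimization over the input space [Mestres et al., 2025] or weighted centroids [Ong et al., 2026].

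Our tools come from the theory of matrix pencils. Solvability of two quadratic inequalities is well understood [Yuan, 1990, Wang et al., 2026], but a pair of SOCCs carries two additional sign constraints. Reading the topology of a solution set from the inertia of a pencil is an idea of Agrachev [1988], see also [Lerario, 2011]. Generalized eigenvalues describe the relative position of two ellipsoids [Wang et al., 2001] and of two light cones in four dimensions [Hassan and Kocic, 2018]. Systems with a fixed number of quadratic constraints can be decided in polynomial time by general algebraic methods [Grigoriev and Pasechnik, 2005]. Our aim is instead an explicit criterion.

*Statement of Contributions:* Our first and main contribution is a necessary and sufficient condition for the compatibility of any two SOCCs. Theorem 4.5 treats strict compatibility and allows polyhedral input constraints, and Theorem 4.6 treats non-strict compatibility. Both reduce to scalar convex minimizations, and together they close the gap discussed in [MC, Remark 4.7]. The key step is to use two pencils, one on the range of the constraint matrix and one on its orthogonal complement.

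Our second contribution is an exact version of [MC, Proposition 4.2] for fixed error sets. For positive definite GP covariances, we express the largest tolerable uncertainty through $2\times2$ matrices.

Our third contribution is a smooth universal formula for two strictly compatible SOCCs, free of rank and range assumptions. It is not a closed form, but it requires only one-dimensional searches for any number of inputs.

## 2 Preliminaries

Here we fix notation, describe the error models, and recall a fact about pencils.

### 2.1 Notation

The eigenvalues of a symmetric matrix $M$ are $\mu_1(M)\ge\mu_2(M)\ge\cdots$, with $\mu_2=-\infty$ for a $1\times1$ matrix. The number of positive ones is $n_+(M)$, and $M^\dagger$ is the pseudoinverse. We write $z=(z_0,\bar z)$ to single out the leading entry of a vector. For $\theta\in[0,1]$, we set $\theta_1=1-\theta$ and $\theta_2=\theta$.

Let $\mathcal L=\{s\in\mathbb R^{\ell+1}:\|\bar s\|\le s_0\}$ and $J=\operatorname{diag}(1,-\mathbb I_\ell)$. We use two elementary facts.

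- **(L1)** $s^TJs\ge0$ if and only if $s$ or $-s$ lies in $\mathcal L$. The inequality is strict if and only if $s$ or $-s$ lies in $\operatorname{int}\mathcal L$.
- **(L2)** If $s,\eta\in\mathcal L$ and $\eta\ne0$, then $\eta^Ts\ge0$, strictly if $s\in\operatorname{int}\mathcal L$. Equality forces $s=0$ if $\eta\in\operatorname{int}\mathcal L$, and $s\in\mathbb R_{\ge0}J\eta$ if $\eta\in\partial\mathcal L$.

### 2.2 Safe Stabilization with Uncertain Models

Consider the system $\dot x=f(x)+g(x)u$, with $u\in\mathbb R^m$. Let $V$ be a CLF with decay rate $W$, and let $h$ be a CBF with class $\mathcal K_\infty$ function $\alpha$. At a fixed state, which we omit from the notation, the stability and safety inequalities read

$$\pi_i^T(1,u)\ge0,\qquad i=1,2,\tag{1}$$

where $\pi_1=(-L_fV-W,\,-L_gV)$ and $\pi_2=(L_fh+\alpha(h),\,L_gh)$.

Only estimates $\hat\pi_i\in\pi_i+\mathcal E_i$ are available, where $\mathcal E_i=-\mathcal E_i$ is a known compact convex set with support function $\sigma_i$. Hence (1) is enforced through

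$$\sigma_i(1,u)\le\hat\pi_i^T(1,u),\qquad i=1,2.\tag{2}$$

Both models in [MC, Section 2.3] have this form. In the worst-case model, $\sigma_i(1,u)=e_i+a_i\|u\|$ with $e_i,a_i\ge0$. In the GP model, $\sigma_i(z)=\beta\|G_iz\|$, where $G_i^TG_i$ is the covariance, and $\hat\pi_i\in\pi_i+\mathcal E_i$ holds with a probability set by $\beta>0$.

### 2.3 Pencils of Quadratic Forms

The following is a constructive form of the lemma of Yuan [1990].

**Lemma 2.1** *(Optimal eigenvectors):* Let $M_1,M_2$ be symmetric, and let $\theta^*$ minimize the convex function $\varphi(\theta)=\mu_1(\theta_1M_1+\theta_2M_2)$ on $[0,1]$. Then $\theta_1^*M_1+\theta_2^*M_2$ has a unit top eigenvector $z$ with $z^TM_iz\ge\varphi(\theta^*)$ for $i=1,2$. We call such a vector *optimal*.

**Proof.** The values of $z^T(M_2-M_1)z$ over unit top eigenvectors form an interval. By Danskin's theorem, its endpoints are the one-sided derivatives of $\varphi$ at $\theta^*$. By minimality, one such $z$ satisfies $(\theta-\theta^*)z^T(M_2-M_1)z\ge0$ for all $\theta\in[0,1]$. Take $\theta=0$ and $\theta=1$. ∎

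If the top eigenvalue is simple, either unit eigenvector is optimal. Otherwise one is found by diagonalizing $M_2-M_1$ on the eigenspace.

## 3 Problem Statement

Under either error model, (2) is a pair of SOCCs

$$\|Q_iu+r_i\|\le b_iu+c_i,\qquad i=1,2,\tag{3}$$

with $Q_i\in\mathbb R^{\ell\times m}$, $r_i\in\mathbb R^\ell$, $b_i\in\mathbb R^{1\times m}$ and $c_i\in\mathbb R$. The pair is *(strictly) compatible* if some $u$ satisfies both inequalities (strictly).

We seek to (i) characterize both properties for arbitrary coefficients, (ii) determine how much uncertainty strict compatibility tolerates, and (iii) select a solution of (3) that depends smoothly on the coefficients. Throughout, we write

$$A_i=\begin{bmatrix}b_i\\Q_i\end{bmatrix},\qquad \hat A_i=\begin{bmatrix}c_i&b_i\\r_i&Q_i\end{bmatrix},\qquad A=(A_1,A_2),\qquad\hat A=(\hat A_1,\hat A_2),$$

so that (3) reads $\hat A_i(1,u)\in\mathcal L$.

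## 4 Exact Compatibility of Pairs of Second-Order Cone Constraints

We first solve the homogeneous problem. We then apply the solution to (3) and to the error models.

### 4.1 Homogeneous Pairs

A *pair* $B=(B_1,B_2)$ consists of two matrices in $\mathbb R^{(\ell+1)\times N}$. Let $p_i^T$ be the first row of $B_i$, and let $G_i$ collect the other rows. Define

$$\begin{aligned}
M_i&=B_i^TJB_i, & q_i(z)&=z^TM_iz=(p_i^Tz)^2-\|G_iz\|^2,\\
\mathcal K_i&=\{z:B_iz\in\operatorname{int}\mathcal L\}, & \mathcal K^\pm&=\mathcal K_1\cap(\pm\mathcal K_2).
\end{aligned}$$

The sets $\mathcal K^\pm$ are open convex cones. We are interested in $\mathcal K^+$. The difficulty is that the forms $q_i$ do not distinguish it from $\mathcal K^-$.

A *witness* for $B$ is a point of $\mathcal K^+$. A *certificate* is a nonzero $\eta=(\eta_1,\eta_2)\in\mathcal L\times\mathcal L$ such that

$$B_1^T\eta_1+B_2^T\eta_2=0.\tag{4}$$

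By (L2), no pair has both.

Let the columns of $Y=\begin{bmatrix}Y_1\\Y_2\end{bmatrix}$ be a basis of the solution space of (4), and set

$$\begin{aligned}
\Sigma(\theta)&=\theta_1G_1^TG_1+\theta_2G_2^TG_2,\\
M(\theta)&=\theta_1M_1+\theta_2M_2=\theta_1p_1p_1^T+\theta_2p_2p_2^T-\Sigma(\theta),\\
\varphi(\theta)&=\mu_1(M(\theta)),\\
\psi(\theta)&=\mu_1(\theta_2Y_1^TJY_1+\theta_1Y_2^TJY_2).
\end{aligned}$$

If (4) has only the zero solution, we put $\psi\equiv-\infty$. Both $\varphi$ and $\psi$ are convex on $[0,1]$.

**Lemma 4.1** *(Balanced points):* Let $\theta\in(0,1)$, and let $z^1,z^2$ satisfy $p_i^Tz^j=\delta_{ij}$. Suppose $M(\theta)$ is positive semidefinite on their span. Then the segment $[z^1,z^2]$ contains a point $z$ with $\theta_1q_1(z)=\theta_2q_2(z)$, called *balanced*, and every such point satisfies $B_1z,B_2z\in\mathcal L$. Moreover, any plane on which $M(\theta)$ is positive definite has such a basis $z^1,z^2$, and its balanced points are witnesses.

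**Proof.** Since $p_2^Tz^1=0$, we have $q_2(z^1)\le0$, and hence $q_1(z^1)\ge0$. The reverse inequalities hold at $z^2$. Thus the quadratic function $\theta_1q_1-\theta_2q_2$ vanishes at some $z$ in the segment. At that point, $\theta_iq_i(z)=\frac12z^TM(\theta)z\ge0$ and $p_i^Tz\ge0$. Therefore $B_iz\in\mathcal L$, and $B_iz\in\operatorname{int}\mathcal L$ if $z^TM(\theta)z>0$.

Finally, $p_1^Tz=p_2^Tz=0$ implies $z^TM(\theta)z\le0$. So $p_1,p_2$ are independent functionals on a positive definite plane, and we take the dual basis. ∎

The next result turns the search for such a plane into a convex problem.

**Lemma 4.2** *(Relation between the two pencils):* For $\theta\in(0,1)$, we have $n_+(M(\theta))\le2$, with equality if and only if $\psi(\theta)<0$.

**Proof.** The form $J_\theta=\operatorname{diag}(\theta_1J,\theta_2J)$ is nondegenerate and has two positive eigenvalues. Let $\mathcal W=\{(B_1z,B_2z):z\in\mathbb R^N\}$. The number $n_+(M(\theta))$ is the largest dimension of a subspace of $\mathcal W$ on which $J_\theta$ is positive definite, so it is at most two.

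The $J_\theta$-orthogonal complement of $\mathcal W$ is $\mathcal W'=J_\theta^{-1}\operatorname{Im}(Y)$. The value of the form at $J_\theta^{-1}\eta$ is

$$\frac{\theta_2\,\eta_1^TJ\eta_1+\theta_1\,\eta_2^TJ\eta_2}{\theta_1\theta_2}.$$

Hence $\psi(\theta)<0$ exactly when $J_\theta$ is negative definite on $\mathcal W'$.

If $\mathcal W$ contains a positive definite plane, then $\mathcal W'$ lies in the $J_\theta$-orthogonal complement of that plane, which is negative definite. Conversely, if $\mathcal W'$ is negative definite, the whole space is the $J_\theta$-orthogonal direct sum of $\mathcal W$ and $\mathcal W'$. By Sylvester's law of inertia, $\mathcal W$ then contains a positive definite plane. ∎

**Proposition 4.3** *(Construction of a witness or a certificate):* Every pair $B$ falls in exactly one of the following cases, where minima are over $[0,1]$.

**(I)** $\min\psi<0$. Then $\mathcal K^+$ and $\mathcal K^-$ are both nonempty. For any $\theta\in(0,1)$ with $\psi(\theta)<0$, the two leading eigenvectors of $M(\theta)$ span a plane whose balanced points are witnesses.

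**(II)** $\min\varphi\le0$. Then $\mathcal K^+$ and $\mathcal K^-$ are both empty, and formula (5) below yields a certificate.

**(III)** $\min\varphi>0$ and $\min\psi\ge0$. Then exactly one of $\mathcal K^\pm$ is nonempty, and it contains every optimal eigenvector $z$ for $\varphi$ with $p_1^Tz\ge0$. If $z\in\mathcal K^-$ and $v$ is an optimal eigenvector for $\psi$, then $Yv$ or $-Yv$ is a certificate.

**Proof.** (I) The witness is provided by Lemmas 4.2 and 4.1. The pair $(B_1,-B_2)$ has the same matrices $M(\theta)$, so $\mathcal K^-\neq\emptyset$ as well. A witness makes $\varphi$ positive on $[0,1]$, so the three cases are mutually exclusive.

(II) Choose $\theta$ with $M(\theta)\preceq0$. No point can have $q_1>0$ and $q_2>0$, so both cones are empty.

To build the certificate, note that $\sum_i\theta_ip_ip_i^T\preceq\Sigma:=\Sigma(\theta)$. Hence $p_i\in\operatorname{Im}(\Sigma)$ whenever $\theta_i>0$. For $\lambda\in\mathbb R^2$ with $\lambda_i=0$ whenever $\theta_i=0$, set

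$$y=\Sigma^\dagger(\lambda_1p_1+\lambda_2p_2),\qquad\eta_i(\lambda)=(\lambda_i,\,-\theta_iG_iy).\tag{5}$$

Then $\eta(\lambda)$ is linear in $\lambda$ and solves (4). With sums over the indices for which $\theta_i>0$, the Cauchy–Schwarz inequality gives

$$y^T\Sigma y=\sum_i\lambda_ip_i^Ty\le\Big(\sum_i\frac{\lambda_i^2}{\theta_i}\Big)^{1/2}(y^T\Sigma y)^{1/2}.$$

Consequently,

$$\sum_i\frac{\eta_i^TJ\eta_i}{\theta_i}=\sum_i\frac{\lambda_i^2}{\theta_i}-y^T\Sigma y\ge0.$$

Thus $\eta(1,0)$ is a certificate if $\theta=0$, and $\eta(0,1)$ is one if $\theta=1$. If $\theta\in(0,1)$, apply Lemma 4.1 to the pair of projections $\eta\mapsto\eta_1$, $\eta\mapsto\eta_2$, with $1-\theta$ in place of $\theta$. A balanced point of $[\eta(1,0),\eta(0,1)]$ is nonzero and lies in $\mathcal L\times\mathcal L$, so it is a certificate.

(III) By Lemma 2.1, $q_1(z)>0$ and $q_2(z)>0$. Hence $z\in\mathcal K^+\cup\mathcal K^-$.

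Suppose there exist both $y^+\in\mathcal K^+$ and $y^-\in\mathcal K^-$. The signs of $p_i^Ty^\pm$ show that these vectors span a plane $\Pi$. A nonzero vector $sy^++ty^-$ lies in $\pm\mathcal K_1$ if $st\ge0$, and in $\pm\mathcal K_2$ if $st\le0$. Thus $\max(q_1,q_2)>0$ on $\Pi\setminus\{0\}$. Lemma 2.1, applied to the restrictions of $-q_1$ and $-q_2$ to $\Pi$, shows that some $M(\theta)$ is positive definite on $\Pi$. By continuity we may take $\theta\in(0,1)$. Lemma 4.2 then gives $\psi(\theta)<0$, a contradiction.

Finally, let $z\in\mathcal K^-$ and $\eta=Yv\ne0$. Lemma 2.1 gives $\eta_i^TJ\eta_i\ge0$, so each $\eta_i$ lies in $\mathcal L$ or $-\mathcal L$. If $\eta$ or $-\eta$ belonged to $\mathcal L\times(-\mathcal L)$, then (L2) would give $\eta_1^TB_1z+\eta_2^TB_2z\ne0$, contrary to (4). Hence $\eta$ or $-\eta$ belongs to $\mathcal L\times\mathcal L$. ∎

For generic pairs, the existence of a witness can be decided without minimization. Note that $n_+(M_i)\le1$, and that there is no witness if $n_+(M_i)=0$. The case distinction below parallels those of Wang et al. [2001] and Hassan and Kocic [2018].

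**Proposition 4.4** *(Witness from one eigendecomposition):* Suppose that $M_1,M_2$ are invertible, that $n_+(M_1)=n_+(M_2)=1$, and that $T=M_1^{-1}M_2$ has $N$ distinct eigenvalues. Then exactly one of the following holds.

1. All eigenvalues are positive. Let $z$ be an eigenvector with $q_1(z)>0$ and $p_1^Tz>0$.
2. There is a nonreal eigenvalue $\lambda$. Scale its eigenvector $v$ so that $v^TM_1v=\lambda^{-1/2}$ (principal root), and let $z=\pm\operatorname{Re}v$ with $p_1^Tz>0$.
3. There are two negative eigenvalues. Their eigenvectors can be labeled and scaled so that $v_i\in\mathcal K_i$ and $q_1(v_i)q_2(v_i)=-1$. Let $z=v_1+v_2$.

In each case, $B$ has a witness if and only if $z$ is one.

**Proof.** The eigenvectors form a basis that is orthogonal for the complex bilinear forms of $M_1$ and $M_2$. In particular, each satisfies $v^TM_2v=\lambda v^TM_1v\ne0$. For nonreal $\lambda$ and $\omega\in\mathbb C$, orthogonality to the conjugate eigenvector gives

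$$q_i(\operatorname{Re}(\omega v))=\tfrac12\operatorname{Re}(\omega^2v^TM_iv).$$

Thus a conjugate pair of eigenvalues contributes one to both $n_+(M_1)$ and $n_+(M_2)$. A positive eigenvalue contributes to both or to neither, and a negative eigenvalue to exactly one. Both totals equal one, which yields the three cases. It also shows that there is no negative eigenvalue in cases 1 and 2.

In those two cases, $q_1(z)>0$ and $q_2(z)>0$, since $\operatorname{Re}\lambda^{\pm1/2}>0$ for the corresponding eigenvalue $\lambda$. Also, $M(\theta)=M_1(\theta_1\mathbb I+\theta_2T)$ is invertible on $[0,1]$, so $n_+(M(\theta))\equiv1$. Hence $B$ is in case (III), and $z$ lies in the only nonempty cone among $\mathcal K^\pm$.

In case 3, let $t_1=q_1(v_1)>0$ and $t_2=-q_1(v_2)>0$. If $t_1>t_2$, then for all $s\in[0,1]$,

$$q_1(v_1+sv_2)=t_1-s^2t_2>0,\qquad q_2(sv_1+v_2)=\frac1{t_2}-\frac{s^2}{t_1}>0.$$

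By continuity in $s$, $z\in\mathcal K_1\cap\mathcal K_2$. If $t_1\le t_2$, the form $q_1+t_1t_2q_2$ equals $t_1-t_2$ at $v_1$ and $v_2$, and is negative at the other eigenvectors. It is then negative semidefinite, so there is no witness. ∎

### 4.2 Necessary and Sufficient Conditions

We now return to (3), and allow the input to be restricted to a nonempty polyhedron

$$\mathcal U=\{u:d_j^T(1,u)\ge0,\ j=1,\dots,k\}.$$

Let $\mathcal P=\{z\in\mathbb R^{m+1}:z_0\ge0,\ d_j^Tz\ge0,\ j=1,\dots,k\}$. For each nonzero face $F$ of $\mathcal P$, including $\mathcal P$ itself, apply Proposition 4.3 to the restriction of $\hat A$ to $\operatorname{span}F$. If this produces a witness, call it $z^F$. The choice of witness is immaterial.

**Theorem 4.5** *(Characterization of strict compatibility):* Some $u\in\mathcal U$ satisfies (3) strictly if and only if, for some face $F$, the witness $z^F$ exists and lies in $F$.

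In particular, for $\mathcal U=\mathbb R^m$, the pair (3) is strictly compatible if and only if at least one of the following holds.

- (i) Proposition 4.3 produces a witness $w$ for $A$.
- (ii) Proposition 4.3 produces a witness $z$ for $\hat A$, and $z_0>0$.

In case (ii), $\bar z/z_0$ satisfies (3) strictly. In case (i), so does $\tau w$ for every $\tau>0$ with

$$\tau\,(b_iw-\|Q_iw\|)>\|r_i\|-c_i,\qquad i=1,2.\tag{6}$$

**Proof.** Let $\mathcal K^+$ be the cone of $\hat A$, and suppose $z=z^F\in F$. If $z_0>0$, then $\bar z/z_0$ lies in $\mathcal U$ and satisfies (3) strictly. If $z_0=0$, take any $u^\circ\in\mathcal U$. The point $(1,u^\circ)+\tau z$ lies in $\mathcal P$ for all $\tau\ge0$, and in the open cone $\mathcal K^+$ for large $\tau$. Hence $u^\circ+\tau\bar z$ is a strict solution in $\mathcal U$.

Conversely, a strict solution $u\in\mathcal U$ gives $(1,u)\in\mathcal P\cap\mathcal K^+$. Let $F$ be a face of least dimension that meets $\mathcal K^+$, and let $y\in F\cap\mathcal K^+$. Since $y\neq0$ is a witness for the restricted pair, $z^F$ exists. The segment $[y,z^F]$ lies in $\mathcal K^+\cap\operatorname{span}F$. If $z^F\notin F$, this segment meets the relative boundary of $F$, and hence a face of smaller dimension. This contradicts the choice of $F$.

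For $\mathcal U=\mathbb R^m$, the faces are $\{z_0\ge0\}$ and $\{z_0=0\}$, and the restricted pairs are $\hat A$ and $A$. A witness for $\hat A$ with $z_0=0$ implies (i). Finally, (6) suffices by the triangle inequality. ∎

The remaining situation, in which the constraints can be met only without slack, is resolved by the certificate. The argument is a step of facial reduction. Below, $p_i$, $q_i$, $M_i$ and $\mathcal K_i$ refer to $\hat A$.

**Theorem 4.6** *(Characterization of compatibility):* Apply Proposition 4.3 to $\hat A$. If it produces a witness, then (3) is compatible if and only if it is strictly compatible.

Otherwise, let $\eta$ be the certificate, and label the constraints so that $\eta_1\ne0$. Define

$$\mathcal S'=\ker\hat A_1,\qquad
\mathcal S=\begin{cases}\{z:\hat A_1z\in\mathbb RJ\eta_1\}&\text{if }\eta_1\in\partial\mathcal L,\\ \mathcal S'&\text{if }\eta_1\in\operatorname{int}\mathcal L,\end{cases}$$

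and $\mathcal U_1=\{u:(1,u)\in\mathcal S,\ b_1u+c_1\ge0\}$. Then (3) is compatible if and only if at least one of the following holds.

- (a) The second SOCC holds strictly at some $u\in\mathcal U_1$.
- (b) For $\mathcal T=\mathcal S$ or $\mathcal T=\mathcal S'$, there is a solution of the linear system

$$z\in\mathcal T,\quad M_2z\perp\mathcal T,\quad z_0=1,\quad p_1^Tz\ge0,\quad p_2^Tz\ge0.$$

If $\mathcal U_1\neq\emptyset$, condition (a) is decided by Theorem 4.5 with the second SOCC taken twice. The cone $\mathcal P$ then has at most four faces.

**Proof.** Suppose $y$ is a witness and $u$ satisfies (3). For small $\epsilon>0$, the point $(1,u)+\epsilon y$ is a witness with positive leading entry. This proves the first claim.

Now suppose $\eta$ is a certificate. On $\mathcal S$, the condition $\hat A_1z\in\mathcal L$ is equivalent to $p_1^Tz\ge0$. Also, $\mathcal S'=\{z\in\mathcal S:p_1^Tz=0\}$. Hence (a) implies compatibility. So does (b), because it gives $q_2(z)=0$ and $p_2^Tz\ge0$.

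Conversely, let $u$ satisfy (3), put $z=(1,u)$, and assume that (a) fails. The numbers $\eta_i^T\hat A_iz$ are nonnegative and sum to zero, so $z\in\mathcal S$ by (L2). Let $\mathcal T=\mathcal S$ if $p_1^Tz>0$, and $\mathcal T=\mathcal S'$ otherwise. In both cases $z\in\mathcal T$.

Suppose $q_2(y)>0$ for some $y\in\mathcal T$. After a change of sign, $y\in\mathcal K_2$. For small $\epsilon>0$, the point $z+\epsilon y$ lies in $\mathcal S\cap\mathcal K_2$, has positive leading entry, and satisfies $p_1^T(z+\epsilon y)\ge0$. Rescaling it gives (a), a contradiction.

Thus $q_2\le0$ on $\mathcal T$, while $q_2(z)\ge0$. So $z$ maximizes $q_2$ on $\mathcal T$, whence $M_2z\perp\mathcal T$ and (b) holds. The count of faces holds because $\mathcal P$ is the subspace $\mathcal S$ cut by two inequalities. ∎

**Remark 4.7** *(Cost of the test):* For $\mathcal U=\mathbb R^m$, Theorem 4.5 takes at most four convex minimizations over $[0,1]$. For $\ell=m+1$, as in the GP model, the invertibility and distinct-eigenvalue hypotheses of Proposition 4.4 hold for both $A$ and $\hat A$ outside a proper algebraic set of coefficients. Outside this set, the minimizations can be replaced by two generalized eigendecompositions, of sizes $m$ and $m+1$. •

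### 4.3 Tolerable Uncertainty

The previous results apply to a given estimate. By contrast, [MC, Proposition 4.2] guarantees compatibility from properties of the true system and the size of the errors. Its hypotheses state that, at an input satisfying (1), an upper bound on $\sigma_i(1,u)$ is less than half of a guaranteed margin. They therefore imply condition (7) below, which is exact. The exchange of quantifiers in the proof follows an idea from robust linear programming [Ben-Tal and Nemirovski, 1999].

**Proposition 4.8** *(Strict compatibility for all admissible estimates):* Fix $\pi_i$ and $\mathcal E_i$. The pair (2) is strictly compatible for every choice of $\hat\pi_i\in\pi_i+\mathcal E_i$ if and only if some $u$ satisfies

$$2\sigma_i(1,u)<\pi_i^T(1,u),\qquad i=1,2.\tag{7}$$

For both error models, (7) is decided by Theorem 4.5.

**Proof.** Sufficiency follows from $\hat\pi_i^Tz\ge\pi_i^Tz-\sigma_i(z)$.

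Suppose (7) has no solution. Two finite convex functions that are nowhere simultaneously negative have a convex combination that is everywhere nonnegative [Rockafellar, 1970, Theorem 21.1]. So there is $\theta\in[0,1]$ with

$$\sum_i\theta_i\big(2\sigma_i(z)-\pi_i^Tz\big)\ge0$$

whenever $z_0=1$. By homogeneity and continuity, this holds whenever $z_0\ge0$.

The compact convex set $\sum_i\theta_i(2\mathcal E_i-\pi_i)$ must then meet the ray $\mathbb R_{\ge0}\times\{0\}$, since a strictly separating vector would violate this inequality. Choose $y_i\in\mathcal E_i$ and $t\geq0$ with $\sum_i\theta_i(2y_i-\pi_i)=(t,0)$. The estimates $\hat\pi_i=\pi_i-y_i$ are admissible. For every $z=(1,u)$,

$$\sum_i\theta_i\big(\sigma_i(z)-\hat\pi_i^Tz\big)\ge\sum_i\theta_i(2y_i-\pi_i)^Tz=t\ge0.$$

Hence (2) is not strictly compatible for these estimates. ∎

We next compute the critical uncertainty level. Let $\beta^*$ be the supremum of the $\beta>0$ for which the pair

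$$\beta\|Q_iu+r_i\|\le b_iu+c_i,\qquad i=1,2,$$

is strictly compatible, with $\sup\emptyset=0$. Strict compatibility at a level $\beta>0$ holds exactly when $\beta<\beta^*$.

For a pair $B$, let $B^\beta$ be obtained by replacing $G_i$ with $\beta G_i$. Let $\varrho(B)$ be the supremum of the $\beta>0$ for which $B^\beta$ has a witness. When both $G_i$ have full column rank, define the $2\times2$ matrix $H(\theta)$ by

$$H_{ij}(\theta)=\sqrt{\theta_i\theta_j}\;p_i^T\Sigma(\theta)^{-1}p_j.$$

**Proposition 4.9** *(Largest tolerable uncertainty):*

(i) Suppose $G_1,G_2$ have full column rank. Let $\theta^*$ minimize $\mu_1(H(\theta))$ on $[0,1]$, and let $\gamma=p_1^T\Sigma(\theta^*)^{-1}p_2$. Then

$$\varrho(B)^2=\begin{cases}\min_{\theta\in[0,1]}\mu_1(H(\theta))&\text{if }\gamma>0,\\ \max_{\theta\in[0,1]}\mu_2(H(\theta))&\text{if }\gamma\le0.\end{cases}$$

(ii) Suppose both matrices $[r_i\ \,Q_i]$ have full column rank. If $\varrho(A)=\varrho(\hat A)$, this common value is $\beta^*$. Otherwise, take any $\beta\in(\varrho(A),\varrho(\hat A))$ and any witness $z$ for $\hat A^\beta$. Then $\beta^*=\varrho(\hat A)$ if $z_0>0$, and $\beta^*=\varrho(A)$ if not.

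**Proof.** (i) The pencil of $B^\beta$ is $\sum_i\theta_ip_ip_i^T-\beta^2\Sigma(\theta)$. By congruence, it has as many positive eigenvalues as $H(\theta)$ has eigenvalues above $\beta^2$. Put $\varrho^\pm=\varrho(B_1,\pm B_2)$. By Proposition 4.3, at least one of $\mathcal K^\pm$ is nonempty exactly when (II) fails, and both are nonempty exactly in case (I). Together with Lemma 4.2, this gives

$$\max(\varrho^+,\varrho^-)^2=\min_\theta\mu_1(H(\theta)),\qquad\min(\varrho^+,\varrho^-)^2=\max_\theta\mu_2(H(\theta)).$$

If these numbers coincide, we are done. Otherwise set $\beta=\max(\varrho^+,\varrho^-)>0$. The function $\varphi$ of $B^\beta$ is nonnegative and vanishes at $\theta^*$. Lemma 2.1 gives $z\ne0$ such that, with $s_i=p_i^Tz$,

$$\beta^2z=\Sigma(\theta^*)^{-1}(\theta_1^*s_1p_1+\theta_2^*s_2p_2),\qquad|s_i|\ge\beta\|G_iz\|>0.$$

The inequalities show that $\varrho^+=\beta$ if $s_1s_2>0$, and $\varrho^-=\beta$ if $s_1s_2<0$. Multiplying the equation by $(s_1p_1+s_2p_2)^T$ yields

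$$\gamma s_1s_2=(\beta^2-H_{11}(\theta^*))s_1^2+(\beta^2-H_{22}(\theta^*))s_2^2.$$

The right-hand side is positive, because $H_{ii}(\theta^*)\le\beta^2$ and $\operatorname{tr}H(\theta^*)<2\beta^2$. Hence $\gamma$ and $s_1s_2$ have the same sign, which proves (i).

(ii) Theorem 4.5 gives $\varrho(A)\le\beta^*\le\varrho(\hat A)$. For $\beta$ strictly between these bounds, the witnesses of $\hat A^\beta$ form a nonempty convex set that misses $\{z_0=0\}$. These sets are nested, so they all lie on the same side of that hyperplane. The claim follows. ∎

**Remark 4.10** *(Application to GP models):* Let the covariances be positive definite, and take $[r_i\ \,Q_i]$ to be the GP factor $G_i$. With $(c_i,b_i)=\hat\pi_i$, the current estimate supports exactly the confidence parameters $\beta<\beta^*$. With $(c_i,b_i)=\pi_i$, Proposition 4.8 shows that all admissible estimates give strict compatibility exactly when $\beta<\beta^*/2$. Once the two covariances are simultaneously diagonalized, each evaluation of $H(\theta)$ takes $O(m)$ operations. •

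## 5 Design and Regularity of a Controller Satisfying Two SOCCs

The witnesses above can jump as the coefficients vary. Here we select one that does not, and build a controller from it. The selection is a regularized analytic center, a standard object in interior-point theory [Nesterov and Nemirovskii, 1994]. What we add is its computation by scalar searches.

If $\mathcal K^+\ne\emptyset$, the *center* $\zeta(B)$ is the unit vector of $\mathcal K^+$ that maximizes $q_1q_2$. We set $\nu(B)=2\sqrt{q_1(\zeta)q_2(\zeta)}$ in this case, and $\nu(B)=0$ if $\mathcal K^+=\emptyset$.

**Lemma 5.1** *(Regularity of the center):* The center is well defined and real analytic on the open set of pairs that have a witness. It is the only solution in $\mathcal K^+$ of

$$\frac{M_1z}{q_1(z)}+\frac{M_2z}{q_2(z)}=2z.\tag{8}$$

The function $\nu$ is continuous on the set of all pairs.

**Proof.** The barrier $-\log(s^TJs)$ is convex on $\operatorname{int}\mathcal L$. Hence

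$$\Phi(z)=2\|z\|^2-\log q_1(z)-\log q_2(z)$$

has Hessian at least $4\mathbb I$ on $\mathcal K^+$. It tends to infinity at the boundary and at infinity, so it has a unique critical point, which is its minimizer. The critical point equation is (8). Along each ray, $\Phi$ is least at the unit vector, so the minimizer is $\zeta$. Analyticity follows from the implicit function theorem.

It remains to check continuity of $\nu$ at a pair $B$ without witness. If $B^k\to B$ and $\zeta(B^k)\to z$, then $B_iz\in\mathcal L$. Since $z$ is not a witness, $q_1(z)q_2(z)=0$. Compactness of the unit sphere now gives $\nu(B^k)\to0$ along every sequence $B^k\to B$. ∎

For $\theta\in(0,1)$ and $j=1,2$, define $\kappa_j(\theta)=\mu_j(M(\theta))/\sqrt{\theta_1\theta_2}$.

**Proposition 5.2** *(Computation of the center by scalar searches):* Let $\mathcal K^+\ne\emptyset$.

- The function $\kappa_1$ is quasiconvex and attains its minimum. Let $\zeta^1$ be a unit top eigenvector of $M(\theta)$ at a minimizer, with $p_1^T\zeta^1\ge0$.
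- The set $\{\kappa_2>0\}$ is an interval. If it is nonempty, $\kappa_2$ is quasiconcave on it and attains its maximum. In that case, let $\zeta^2$ be the normalized witness of Proposition 4.3(I) at a maximizer.

Then $\zeta(B)$ is one of these vectors, namely the one in $\mathcal K^+$ with the larger value of $q_1q_2$.

**Proof.** We first show that

$$\kappa_2(\theta)\le\nu\le\kappa_1(\theta),\qquad\theta\in(0,1).\tag{9}$$

The right inequality follows from

$$\mu_1(M(\theta))\ge\theta_1q_1(\zeta)+\theta_2q_2(\zeta)\ge\nu\sqrt{\theta_1\theta_2}.$$

The last step is an equality only at $\theta^\circ=q_1(\zeta)/(q_1(\zeta)+q_2(\zeta))$. For the left inequality, we may assume $\kappa_2(\theta)>0$. The normalized balanced witness $z$ at $\theta$ satisfies

$$\nu\ge2\sqrt{q_1(z)q_2(z)}=\frac{z^TM(\theta)z}{\sqrt{\theta_1\theta_2}}\ge\kappa_2(\theta).\tag{10}$$

Since $\varphi>0$ on $[0,1]$, $\kappa_1$ tends to infinity at both endpoints. Since $\mu_2(M_i)\le0$, Weyl's inequality gives $\mu_2(M(\theta))\le\min(\theta_1\|M_1\|,\theta_2\|M_2\|)$. So $\limsup\kappa_2\le0$ at both endpoints, and the two extrema are attained as stated.

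By (8), $\zeta$ is an eigenvector of $M(\theta^\circ)$ with eigenvalue $\nu\sqrt{\theta_1^\circ\theta_2^\circ}>0$. There are at most two positive eigenvalues, which leaves two possibilities.

- If $\kappa_2(\theta^\circ)=\nu$, then $\max\kappa_2=\nu$. By (10) and the uniqueness of the center, $\zeta^2=\zeta$.
- If $\kappa_1(\theta^\circ)=\nu>\kappa_2(\theta^\circ)$, then $\theta^\circ$ is the only minimizer of $\kappa_1$, and the top eigenvalue there is simple. Hence $\zeta^1=\zeta$.

For $t>0$, the set $\{\kappa_1\le t\}$ is a sublevel set of the convex function $\varphi-t\sqrt{\theta_1\theta_2}$. Thus $\kappa_1$ is quasiconvex. The set $\{\kappa_2>0\}$ is an interval by Lemma 4.2.

If $\kappa_2$ were not quasiconcave on it, there would be a local minimizer $\theta$ with $0<\kappa_2(\theta)<\max\kappa_2$. By (9) and Lemma 4.2, $\mu_2(M(\theta))$ is then simple. The equation $\kappa_2'(\theta)=0$ states that its unit eigenvector $z$ satisfies

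$$\theta_1q_1(z)=\theta_2q_2(z)=\tfrac12\mu_2(M(\theta))>0.$$

So $z$ solves (8). Up to sign, it is the center of one of the pairs $(B_1,\pm B_2)$, and that pair has $\nu=\kappa_2(\theta)<\max\kappa_2$. This contradicts (9) for that pair. ∎

We can now give the controller. For a strictly compatible pair (3), write $\zeta(\hat A)=(z_0,\bar z)$ and $\nu_\infty=\nu(A)$. When $\nu_\infty>0$, let $w=\zeta(A)$ and

$$\tau=\sum_{i=1}^2\frac{2\,b_iw\,(1+c_i^2+\|r_i\|^2)}{(b_iw)^2-\|Q_iw\|^2}.$$

Let $\chi(t)=e^{-1/t}$ for $t>0$, and $\chi(t)=0$ otherwise.

**Theorem 5.3** *(Universal formula for two SOCCs):* On the open set of coefficients for which (3) is strictly compatible, define

$$u_s=\frac{\chi(2z_0-\nu_\infty)\,\bar z/z_0+\chi(2\nu_\infty-z_0)\,\tau w}{\chi(2z_0-\nu_\infty)+\chi(2\nu_\infty-z_0)},\tag{11}$$

omitting any term whose weight is zero. Then $u_s$ is well defined, satisfies (3) strictly, and is a $\mathcal C^\infty$ function of the coefficients.

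Consequently, if the coefficients are $\mathcal C^l$ (resp. locally Lipschitz) on an open set of states where (3) is strictly compatible, then $u_s$ is a $\mathcal C^l$ (resp. locally Lipschitz) feedback on that set.

**Proof.** Theorem 4.5 holds for any choice of witnesses, so $z_0>0$ or $\nu_\infty>0$. If both weights vanished, then $2z_0\le\nu_\infty\le z_0/2$. Since $\nu_\infty\ge0$, this would force $z_0=\nu_\infty=0$. So the denominator is positive.

If the first weight is positive, then $z_0>0$ and $\bar z/z_0$ is a strict solution. If the second is positive, then $\nu_\infty>0$, because $\nu_\infty=0$ implies $z_0>0$. In that case (6) follows from

$$b_iw-\|Q_iw\|\ge\frac{(b_iw)^2-\|Q_iw\|^2}{2b_iw},\qquad\|r_i\|-c_i<1+c_i^2+\|r_i\|^2.$$

Thus $u_s$ is a convex combination of strict solutions, and is itself one.

Where $z_0>0$ and $\nu_\infty>0$, every ingredient of (11) is smooth by Lemma 5.1. Near a point with $z_0\le0$, we have $\nu_\infty>0$ and the first weight vanishes, so $u_s=\tau w$. Near a point with $\nu_\infty=0$, we have $z_0>0$ and the second weight vanishes by continuity of $\nu$, so $u_s=\bar z/z_0$. Both expressions are smooth there. ∎

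**Remark 5.4** *(One SOCC):* If the two constraints coincide, then $M(\theta)$ is constant, the centers are top eigenvectors, and (11) needs no search. This gives a universal formula for one strictly feasible SOCC without the rank and range assumptions of [MC, Proposition 5.6]. •

**Remark 5.5** *(Comparison with the minimum-norm controller):* After a translation, [Bonnans and Shapiro, 2000, Example 4.54] is the minimum-norm problem for the strictly feasible SOCC

$$\|(u_1-u_2-\tfrac12,\ 2x)\|\le u_1+u_2-\tfrac12.$$

Its solution has $u_2$ of order $|x|^{2/3}$. So the point-Lipschitz assertion in [MC, Proposition 5.4], which we do not use, needs an additional hypothesis when a constraint is active at the vertex of its cone. For the same data, (11) is smooth. •

## 6 Examples

We illustrate the results on three single-input examples that can be checked by hand.

*Need for both pencils:* Fix $\omega\in(\pi/4,\pi/2)$ and consider

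$$\beta\sqrt{1+u^2}\le\cos\omega+u\sin\omega,\qquad\beta\sqrt{1+u^2}\le\cos\omega-u\sin\omega.$$

For $\hat A$, we have $M(1/2)=\operatorname{diag}(\cos^2\omega-\beta^2,\ \sin^2\omega-\beta^2)$. By symmetry and convexity, $\theta=1/2$ minimizes the top eigenvalue. The trace is constant, so it also maximizes the second one.

- For $\beta\ge\sin\omega$, we are in case (II).
- For $\cos\omega\le\beta<\sin\omega$, we are in case (III), with $(0,1)\in\mathcal K^-$. The squared inequalities are strictly compatible, but the SOCCs are not.
- For $\beta<\cos\omega$, we are in case (I). The top eigenvector still lies in $\mathcal K^-$, while the balanced point gives $u=0$.

At $\beta=\cos\omega$, a certificate is $\eta_1=\eta_2=(1,-1,0)$. Then $\mathcal S=\mathbb R(1,0)$, and Theorem 4.6(b) recovers the only solution, $u=0$.

*Comparison with the root-finding condition:* Let both constraints be $\sqrt{1+u^2}\le2u$. Theorem 4.5(i) applies with $w=1$. In the notation of [MC, Proposition 4.5], $g_V=g_h=1-3u^2$, and that result requires a feasible $u$ and nonnegative multipliers with

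$$g_V'(u)+\lambda_1g_h'(u)=2\lambda_2+2\lambda_3.$$

The left-hand side is negative at every feasible $u$, so no such multipliers exist. These signs persist under small changes of the coefficients. The earlier condition therefore misses an open set of strictly compatible pairs.

*Comparison with the norm-bound condition:* Take $\pi_1=\pi_2=(0,1)$ and GP factors $G_1=G_2=\operatorname{diag}(1,\epsilon)$, with $0<\epsilon<1$. An input of norm at most $R$ has margin at most $R$. Whatever margins and bound are used, [MC, Proposition 4.2(ii)] thus requires

$$\beta<\frac{R}{2\sqrt{1+R^2}}<\frac12.$$

Here $\beta^*=\sup_u u/\sqrt{1+\epsilon^2u^2}=1/\epsilon$. By Remark 4.10, the exact requirement is $\beta<1/(2\epsilon)$. The ratio between the two thresholds is unbounded as $\epsilon\to0$.

## 7 Conclusions

We have characterized the compatibility and the strict compatibility of any two SOCCs through convex problems in one variable. The same pencils give the largest tolerable uncertainty for positive definite covariances, and a smooth controller for strictly compatible pairs. The compatibility conditions are pointwise in the state, and verifying them over a whole region remains a separate task. Theorem 4.5 admits any number of additional affine constraints, but our arguments do not cover a third SOCC, because Lemma 2.1 fails for three quadratic forms. That case, which includes a Euclidean bound on the input, is left for future work.

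## References

- A. A. Agrachev. Homology of intersections of real quadrics. *Soviet Mathematics Doklady*, 37, 1988.
- A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Transactions on Automatic Control*, 62(8), 2017.
- A. Ben-Tal and A. Nemirovski. Robust solutions of uncertain linear programs. *Operations Research Letters*, 25, 1999.
- J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.
- F. Castañeda, J. J. Choi, B. Zhang, C. J. Tomlin, and K. Sreenath. Pointwise feasibility of Gaussian process-based safety-critical control under model uncertainty. arXiv:2106.07108, 2021.
- D. Grigoriev and D. V. Pasechnik. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Computational Complexity*, 14, 2005.
- S. F. Hassan and M. Kocic. On the local structure of spacetime in ghost-free bimetric theory and massive gravity. *Journal of High Energy Physics*, 2018(5):99, 2018.
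- A. Lerario. Convex pencils of real quadratic forms. arXiv:1106.4678, 2011.
- K. Long, V. Dhiman, M. Leok, J. Cortés, and N. Atanasov. Safe control synthesis with uncertain dynamics and constraints. arXiv:2202.09557, 2022.
- [MC] P. Mestres and J. Cortés. Feasibility and regularity analysis of safe stabilizing controllers under uncertainty. arXiv:2301.04603, 2023.
- P. Mestres, K. Long, N. Atanasov, and J. Cortés. Feasibility analysis and regularity characterization of distributionally robust safe stabilizing controllers. arXiv:2311.05813, 2023.
- P. Mestres, J. Cortés, and E. D. Sontag. Universal formulas for safe control and their neural network approximations. arXiv:2505.24744, 2025.
- Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
- P. Ong, M. H. Cohen, A. D. Ames, and J. Cortés. Construction of universal safe stabilizing formulas with weighted centroid methodology. arXiv:2611.29089, 2026.
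- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- E. D. Sontag. A 'universal' construction of Artstein's theorem on nonlinear stabilization. *Systems & Control Letters*, 13(2), 1989.
- M.-C. Wang, R.-L. Sheu, and H.-Q. Nguyen. Last two pieces of the puzzle for unsolvability of a system of two quadratic (in)equalities. arXiv:2608.30571, 2026.
- W. Wang, J. Wang, and M.-S. Kim. An algebraic condition for the separation of two ellipsoids. *Computer Aided Geometric Design*, 18, 2001.
- Y. Yuan. On a subproblem of trust region algorithms for constrained optimization. *Mathematical Programming*, 47, 1990.
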